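\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\osc}{osc}

\title{Grid-Free Error Bounds for Twisted Sequential Monte Carlo\\ with Adaptive Resampling}
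\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training-free conditional samplers move a particle system along a finely discretized generative path.
Their error bounds charge a fixed amount to every step, and so deteriorate as the grid is refined.
For the \textsc{BridgeTwist} sampler of Li, Qu and Liu, with $K$ particles, $N$ steps and twist mismatch $R$, the known bound on the mean squared error scales as $N^2R^4/K$.
We prove that the same algorithm has mean squared error $O(R^2(1+\Lambda)/K)$, with an explicit constant.
Here $\Lambda$ is the accumulated spread of the incremental weights, which stays bounded as $N\to\infty$ for regular twists.
A matching lower bound shows that the joint dependence on $R$, $\Lambda$ and $K$ is optimal.
We then bound the error by moments of a single posterior trajectory, with no boundedness assumption.
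This gives mean squared error $O(1/K)$, uniformly over all grids, for drifts of linear growth and log-twists of subquadratic growth that are H\"older in time.
For Gaussian likelihoods it gives a polynomial rate, again uniformly over all grids.
These bounds also control the total variation error of one output sample, and none requires inflating the proposal variance.
\end{abstract}

\section{Introduction}\label{sec:intro}

Training-free conditional sampling combines a pretrained generative prior with a likelihood supplied at inference time.
Twisted \emph{sequential Monte Carlo} (SMC) does so by moving $K$ weighted particles through $N$ time steps, guided by an approximation of the predictive likelihood~\cite{wu,lql}.
The two parameters have different jobs: $N$ controls the discretization error and $K$ controls the Monte Carlo error.
In practice $N$ is often the larger one. The class-conditional experiments of Li, Qu and Liu~\cite{lql}, for example, use $N=800$ and $K=64$.

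The available guarantees for guided sampling say little in this regime (Table~\ref{tab:compare}).
Theorem~1 of~\cite{lql} bounds the $L_2$ error of \textsc{BridgeTwist} by $C_N/\sqrt K$, where $C_N$ is a sum of $N+1$ terms that do not shrink with the step size.
It also requires twists bounded away from zero, which excludes Gaussian likelihoods.
Strasman et al.~\cite{strasman} allow potentials that decay to zero, and sum local errors over prescribed resampling times with the help of forgetting.
The bounds of Zhu and Lu~\cite{zhulu} and Golowich et al.~\cite{golowich} grow linearly with $N$.
Zhu, Wang, Chen and Lu~\cite{stein} show that this growth is real when multinomial resampling is applied at every step.
To remove it, they replace SMC by a Metropolis--Hastings correction of independent paths.

\begin{table}[ht]
\caption{Finite-particle guarantees for guided sampling. MSE is the mean squared error and TV is the total variation error of one output. Other model constants are suppressed.}
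\label{tab:compare}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Result & Resampling & Twist & Error\\
\midrule
Golowich et al.~\cite{golowich} & every step & bounded $\chi^2$ error & TV $O(N/\sqrt K)$\\
Zhu and Lu~\cite{zhulu} & every step & Bellman error $O(1/N)$ & TV $O(N/K)$\\
Zhu et al.~\cite{stein} & every step & a Brownian example & TV $\Theta(N/K)$\\
Li, Qu and Liu~\cite{lql} & adaptive & bounded & MSE $O(N^2R^4/K)$\\
\midrule
\textbf{Theorem~\ref{thm:bounded}} & adaptive & bounded mismatch & MSE, TV $O(R^2(1+\Lambda)/K)$\\
\textbf{Theorem~\ref{thm:growth}} & adaptive & subquadratic logarithm & MSE, TV $O(1/K)$\\
\textbf{Corollary~\ref{cor:rough}} & adaptive & the example of~\cite{stein} & MSE, TV $O(1/K)$\\
\bottomrule
\end{tabular}
\end{table}

\textsc{BridgeTwist} resamples only when the \emph{effective sample size} (ESS) falls below a threshold~\cite{liuchen}.
Discrete-time analyses of adaptive resampling include~\cite{ddj,wlh,huggins}; they do not address grid refinement.
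Many-step limits have been studied for tempering of product targets~\cite{bcj,bcjw}, for annealing under an idealized performance model~\cite{syed}, and for resampling schemes with a continuous-time limit~\cite{cssv}.
The closest work is that of Crisan and Obanubi~\cite{crisan}.
For continuous-time filtering, they prove convergence and a central limit theorem under conditions on random resampling times, and verify these conditions for the ESS rule.
We take from them the principle that error should be charged to resampling events.
What we add is a sharp constant valid on every grid and for every $K$, and a treatment of guided proposals with unbounded twists.

Our arguments rest on two ways of counting resampling events.
First, each event resets the empirical variance of the weights, and a short step adds little to that variance.
Second, an event forces the log-weights of the particle trajectories to have moved since the previous event.
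We express this second fact as an inequality that is \emph{linear} in the weighted particle measure.
Unbiasedness then turns a count for the interacting system into a count along one posterior trajectory.

\paragraph{Our contributions.}
\begin{itemize}
\item \textbf{An explicit grid-free bound.}
Theorem~\ref{thm:bounded} replaces $N^2R^4$ by $R^2(1+\Lambda)$.
Its blockwise form is never worse than the bound of~\cite{lql}, under the assumptions of that paper.
\item \textbf{Unbounded twists.}
Theorem~\ref{thm:path} bounds the error through two functionals of one posterior trajectory.
Theorem~\ref{thm:growth} deduces grid-free rates from growth conditions and H\"older continuity in time.
\item \textbf{Lower bounds.}
Proposition~\ref{prop:lower} matches the mean squared error bound of Theorem~\ref{thm:bounded} for every $K$.
It also shows that quadratic growth of the log-twist is the point at which the rate $1/K$ can fail.
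\end{itemize}

\section{Background}\label{sec:background}

\paragraph{Notation.}
We fix a grid $0=t_0<\dots<t_N=1$ with steps $\Delta_n=t_n-t_{n-1}$ and abbreviate $X_{t_n}$ to $X_n$.
We write $\osc(f)=\sup f-\inf f$, and $\mu f$ for the integral of $f$ under $\mu$.

\subsection{The discretized prior and the twisted sampler}\label{sec:sampler}

The prior path law $P$ is that of the Euler scheme
\begin{equation}\label{eq:prior}
X_0\sim q_0,\qquad X_n=X_{n-1}+b(t_{n-1},X_{n-1})\Delta_n+\sqrt{a_n}\,\zeta_n,\qquad a_n=g(t_{n-1})^2\Delta_n>0,
\end{equation}
where the $\zeta_n$ are independent standard Gaussian vectors in $\RR^d$.
Its transition densities are $M_n$.
Given a likelihood $L>0$ with $\EE_PL(X_N)<\infty$, the path posterior is $\Pi\propto L(X_N)P$, and the target $\pi$ is the law of $X_N$ under $\Pi$.

The sampler uses twists $H_n=e^{f_n}$ with $H_0\equiv1$ and $H_N\propto L$.
In \textsc{BridgeTwist}, $b$ is a learned Schr\"odinger bridge drift and $H_n(x)=L(\hat\mu(t_n,x))^{\beta(t_n)}$, for an endpoint predictor $\hat\mu$ and a tempering exponent $\beta(t)=t^a$, $a\ge1$.
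The proposal $q_n$ adds $w_ga_n\nabla f_{n-1}(X_{n-1})$ to the mean in~\eqref{eq:prior} and has covariance $(a_n+\varepsilon)I$.
Here $w_g\ge0$ is the guidance strength and $\varepsilon\ge0$ is a variance inflation.
The incremental weight is
\[
\omega_n(x,x')=\frac{M_n(x,x')H_n(x')}{q_n(x,x')H_{n-1}(x)}.
\]

The particles $X_0^k$, $1\le k\le K$, start as independent draws from $q_0$ with unnormalized weights $w_0^k=H_0/K$.
For a threshold $\rho\in(0,1)$, put
\[
Z_n=\sum_kw_n^k,\qquad T_n=\sum_k(w_n^k)^2,\qquad \cR=\{n<N:\ Z_n^2/T_n<\rho K\}.
\]
The ratio $Z_n^2/T_n$ is the ESS, and $0\notin\cR$.
If $n\in\cR$, the particles are resampled and each weight is reset to $Z_n/K$.
Every particle then moves by $q_{n+1}$ and its weight is multiplied by $\omega_{n+1}$.
The output is $\hat\pi=Z_N^{-1}\sum_kw_N^k\delta_{X_N^k}$.

With stratified resampling this is Algorithm~1 of~\cite{lql}.
We use only two properties of the resampling scheme: the ancestors are conditionally independent, and particle $k$ has $Kw_n^k/Z_n$ offspring on average.
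Multinomial resampling is therefore covered as well.

\subsection{Error measures and the existing bound}

We study
\[
\MSE=\sup_{\osc(\varphi)\le1}\EE\big[(\hat\pi\varphi-\pi\varphi)^2\big],
\qquad
\TV=\sup_{\osc(\varphi)\le1}\big|\EE[\hat\pi\varphi]-\pi\varphi\big|.
\]
The second quantity is the total variation distance between $\pi$ and the law of one particle drawn from $\hat\pi$.
Define the normalized ideal twist and the mismatch by
\[
h_n(x)=\frac{\EE_P[L(X_N)\mid X_n=x]}{\EE_PL(X_N)},\qquad u_n=\frac{h_n}{H_n},\qquad
R_n=\frac{\sup u_n}{\inf u_n},\qquad R=\max_nR_n.
\]
For a path function $F$, let $\Pi_nF(x_{0:n})=\EE_\Pi[F\mid X_{0:n}=x_{0:n}]$, computed from the posterior kernels $M_jh_j/h_{j-1}$.
We identify $\varphi$ with the path function $\varphi(X_N)$.
The posterior contraction coefficient is $\varrho_n=\sup_{\osc(\varphi)\le1}\osc(\Pi_n\varphi)\le1$.

Li, Qu and Liu assume that each $f_n$ is bounded with bounded continuous gradient, and that $\varepsilon>0$.
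Their Theorem~1 states that
\begin{equation}\label{eq:old}
\MSE\le C_N^2/K,\qquad C_N=2\sum_{n=0}^N\alpha_nR_n^2\varrho_n,
\end{equation}
where the proof gives $\alpha_0=1/2$ and constants $\alpha_n\ge\sqrt{8/\rho}$ for $n\ge1$.
For a Brownian prior, posterior transitions from distant starting points are nearly singular.
Then $\varrho_n=1$ for all $n$, and $C_N^2\ge32N^2$ however accurate the twists are.

\section{Main results}\label{sec:results}

Section~\ref{sec:bounded} treats bounded mismatch, Section~\ref{sec:path} gives the bound through one trajectory, and Section~\ref{sec:growth} applies it under growth conditions.
Theorems~\ref{thm:bounded} and~\ref{thm:path} do not use the Gaussian form of the kernels.
They hold on any state space when $M_n(x,\cdot)$ and $q_n(x,\cdot)$ are mutually absolutely continuous.

\subsection{Accuracy under bounded twist mismatch}\label{sec:bounded}

Let $m_n(x)$ and $v_n(x)$ be the first and second moments of $\omega_n(x,X')$ for $X'\sim q_n(x,\cdot)$.
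Thus $m_n=M_nH_n/H_{n-1}$.
We define the \emph{weight spread} by $\lambda_0=0$ and
\[
\lambda_n=\frac{\sup_xv_n(x)}{\inf_xm_n(x)^2}-1\ge0,\qquad \Lambda=\sum_{n=0}^N\lambda_n.
\]
A step with constant incremental weights has $\lambda_n=0$.

\begin{theorem}\label{thm:bounded}
Suppose that $R$ and $\Lambda$ are finite. Then, for every $N$ and every $K\ge1$,
\begin{equation}\label{eq:main}
\MSE\le\frac{5R^2}{K}\Big(1+\frac{\Lambda}{\rho(1-\rho)}\Big),
\qquad
\TV\le\frac{3R^2}{K}\Big(1+\frac{\Lambda}{\rho(1-\rho)}\Big).
\end{equation}
Moreover, for every partition $\cI$ of $\{0,\dots,N\}$ into intervals,
\begin{equation}\label{eq:blocks}
\MSE\le\frac9K\sum_{I\in\cI}c_IR_I^2\varrho_{\max I}^2,
\qquad R_I=\max_{n\in I}R_n,\qquad
c_I=1+\frac1\rho+\frac{\sum_{n\in I}\lambda_n}{\rho(1-\rho)}.
\end{equation}
For single steps one may instead take $c_{\{0\}}=1$ and $c_{\{n\}}=(1+\lambda_n)/\rho$.
The bound for the partition into single steps also holds when $\rho=1$.
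\end{theorem}

The proof is in Appendix~\ref{app:bounded}.

\begin{remark}[Comparison under the same assumptions]
The constants in~\cite[Appendix~A.3, Step~4]{lql} are $\alpha_n^2=8\kappa_nb_n^2/\rho$, where $v_n\le\kappa_nm_n^2$ and $b_n\ge\sup m_n/\inf m_n$.
Hence $\alpha_n^2\ge8(1+\lambda_n)/\rho$.
Take single steps in~\eqref{eq:blocks}.
For $n\ge1$, the term $9c_{\{n\}}R_n^2\varrho_n^2$ is smaller than the square of the $n$th term of $C_N$.
The term $9R_0^2\varrho_0^2$ is at most the cross term $4\alpha_NR_0^2\varrho_0$ of $C_N^2$.
So~\eqref{eq:blocks} always implies~\eqref{eq:old}.
Even without regularity in time, it replaces a squared sum by a sum of squares and $R_n^4$ by $R_n^2$.
\end{remark}

The next estimate shows that $\lambda_n$ is of order $\Delta_n$ for regular models.

\begin{proposition}\label{prop:spread}
If $|\nabla f_n|\le G$ for every $n$, then
\begin{equation}\label{eq:spread}
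\log(1+\lambda_n)\le2\osc(\log m_n)+(w_g+2)^2G^2a_n+2d\,(\varepsilon/a_n)^2.
\end{equation}
\end{proposition}

Call $\mathsf B=\sum_n\osc(\log m_n)$ the total Bellman error.
Since $u_{n-1}/m_n$ is an average of $u_n$, we have $R\le e^{\mathsf B}$.
If $\varepsilon=0$ and the right side of~\eqref{eq:spread} is at most one at each step, then
\[
\Lambda\le4\mathsf B+2(w_g+2)^2G^2\sup_tg(t)^2 .
\]
Neither $N$ nor $d$ appears explicitly.
Suppose, for instance, that $f_n=f(t_n,\cdot)$ for a $C^{1,2}$ function $f$, and that $b$, $g$, $\partial_tf$, $\nabla f$ and the Laplacian of $f$ are bounded.
It\^o's formula and Gaussian concentration give $\sup|\log m_n|=O(\Delta_n)$, so $\mathsf B=O(1)$.
The number of particles needed for a given accuracy is then independent of $N$.
The guaranteed cost $KN$ is linear in $N$, whereas~\eqref{eq:old} gives a cubic cost in the absence of contraction.

\subsection{A bound through one posterior trajectory}\label{sec:path}

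Unbounded drifts and likelihoods can make $R$ or $\Lambda$ infinite.
We therefore replace suprema over states by moments under $\Pi$.
Along a path, let $\ell_n=\sum_{j\le n}\log\omega_j(X_{j-1},X_j)$, with $\ell_0=0$, and put
\[
\Xi=\max_{0\le m<n\le N}e^{\ell_n-\ell_m}u_n(X_n),
\qquad
\psi(z)=\frac{(\cosh z-\rho^{-1/4})_+}{\rho^{-1/2}-\rho^{-1/4}}.
\]
For a partition $\cI$ of $\{0,\dots,N\}$ into intervals, define
\[
\cV=1+\sum_{I\in\cI}\Big(\max_{n\in I}\frac1{u_n(X_n)}\Big)
\Big(1+\max_{n_0<\dots<n_j\text{ in }I}\ \sum_{i=1}^j\psi(\ell_{n_i}-\ell_{n_{i-1}})\Big),
\]
where the last maximum also ranges over $j\ge0$.
The function $\psi$ vanishes on $[-z_\rho,z_\rho]$, where $z_\rho=\operatorname{arcosh}(\rho^{-1/4})>0$.
Thus $\cV$ registers only movements of the log-weight larger than $z_\rho$, and ignores the small fluctuations that a finer grid reveals.

\begin{theorem}\label{thm:path}
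Let $r\in[1,\infty)$, $1/r+1/r'=1$ and $\kappa\in(0,\infty]$.
For every partition $\cI$ and every $K\ge1$,
\[
\max\{\MSE,\TV\}\le72\Big(\Pi(\Xi>\kappa)+\frac rK\,\big\|\Xi\one_{\{\Xi\le\kappa\}}\big\|_{L_{r'}(\Pi)}\,\|\cV\|_{L_r(\Pi)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:path}.
The right side does not involve the particle system or its random resampling times.

\subsection{Accuracy under growth conditions}\label{sec:growth}

\begin{assumption}[Growth and time regularity]\label{ass:growth}
There are $C_0,G>0$, $\nu\in[0,1]$ and $\eta\in(0,1/2]$ such that:
\begin{enumerate}
\item[(i)] $\EE e^{|X_0|^2/C_0}\le2$, $g\le C_0$ and $|b(t,x)|\le C_0(1+|x|)$.
\item[(ii)] $|\nabla f_n(x)|\le G(1+|x|)^\nu$ and $|f_n(x)-f_m(x)|\le G|t_n-t_m|^\eta(1+|x|)^{1+\nu}$ for all $m,n,x$.
If $\nu=1$, then also $f_n\le C_0$.
\item[(iii)] $d\sum_n(\varepsilon/a_n)^2\le c_*$, where $c_*\in(0,1]$ is a universal constant fixed in Appendix~\ref{app:growth}.
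In particular, $\varepsilon=0$ is allowed.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:growth}
Under Assumption~\ref{ass:growth}, there are $C<\infty$ and $\gamma\in(0,1]$, depending only on $(C_0,G,\nu,\eta,d,w_g,\rho)$, such that for every grid and every $K\ge1$,
\[
\max\{\MSE,\TV\}\le CK^{-\gamma}.
\]
One can take $\gamma=1$ if $\nu<1$.
One can also take $\gamma=1$ if $\nu=1$ and $G\le G_0$, where $G_0>0$ depends only on $(C_0,\eta,d,w_g)$.
\end{theorem}

The proof is in Appendix~\ref{app:growth}.
It uses no mixing condition, no second derivative of the twist and no bound on the Bellman error.

\section{Examples}\label{sec:examples}

\subsection{Plug-in twists}

Assume (i) and (iii), and consider the \textsc{BridgeTwist} choice $f_n=\beta(t_n)\log L(\hat\mu(t_n,\cdot))$, where $\hat\mu(1,x)=x$.
Suppose that $\hat\mu$ has a uniformly bounded Jacobian in $x$ and that $|\hat\mu(t,x)-\hat\mu(s,x)|\le C|t-s|^\eta(1+|x|)$.

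If $\log L$ has bounded gradient, then (ii) holds with $\nu=0$, and the mean squared error is $O(1/K)$ on all grids.
This covers a softmax classifier whose logits have bounded gradients, with no floor on the class probability.

If $L(x)=\exp(-|y-Ax|^2/(2\sigma_y^2))$, as in inpainting, deblurring and super-resolution, then (ii) holds with $\nu=1$ and $G$ proportional to $\sigma_y^{-2}$.
We obtain a grid-free polynomial rate at every noise level, and the rate $1/K$ for large $\sigma_y$.
The bound~\eqref{eq:old} does not apply to these likelihoods.

\subsection{The Brownian example of Zhu et al.}

With unguided proposals, no spatial smoothness is needed.

\begin{corollary}\label{cor:rough}
Suppose that $q_n=M_n$, that $1/C_0\le H_n\le C_0$, and that $\sum_n\sup_x|\log m_n(x)|\le C_0$.
Then $\max\{\MSE,\TV\}\le C/K$, where $C$ depends only on $C_0$ and $\rho$.
\end{corollary}

The Brownian example in~\cite[Section~2]{stein} has twists bounded above and below and $\sup|\log m_n|=O(1/N)$, so the corollary applies.
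Multinomial resampling at every step gives total variation error $\Theta(N/K)$ there, for $2\le N\le K$.
With the same twists and proposals, any fixed ESS threshold $\rho<1$ gives $O(1/K)$.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
Fix $\rho\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $R_*\ge2$, $\Lambda_*\ge3\log_2R_*$, $N\ge\Lambda_*$ and $K\ge1$.
There is a model as in Section~\ref{sec:sampler}, with $d=2$, $w_g=0$ and smooth bounded $f_n$ with bounded gradients, such that
\[
R\le10R_*,\qquad\Lambda\le16\Lambda_*,\qquad\MSE\ge c\min\{1,R_*^2\Lambda_*/K\}.
\]
Here $c>0$ is universal, and the statement holds for all sufficiently small $\varepsilon\ge0$.
\item[(b)] For every $\gamma>0$ there is a model with a Gaussian likelihood that satisfies Assumption~\ref{ass:growth} with $\nu=1$ and has $K^\gamma\,\MSE\to\infty$ as $K\to\infty$.
\end{enumerate}
\end{proposition}

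Every model has $\Lambda\ge2\mathsf B\ge2\log R$, so the restriction on $\Lambda_*$ costs only a constant factor.
For fixed $\rho$, the worst-case mean squared error is therefore of order $\min\{1,R^2\Lambda/K\}$ once $R$ exceeds a universal constant.
Taking $\Lambda_*=N$ shows that bounds on $R$ and on each $\lambda_n$ alone leave an unavoidable factor $N$.

\section{Discussion}\label{sec:discussion}

For twisted SMC with an ESS threshold, the Monte Carlo error is governed by how far the weights move.
Refining the grid of a regular model does not increase this movement, so $K$ and $N$ can be chosen separately.
The variance inflation in \textsc{BridgeTwist} is not needed for this guarantee.
It enters our estimates only through the penalty $d\sum_n(\varepsilon/a_n)^2$, which favors $\varepsilon=0$.

\paragraph{Limitations and future work.}
First, as in~\cite{lql}, the target is the posterior of the learned and discretized prior.
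Second, the mismatch $R$ can be very large in high dimension, and the constant in Theorem~\ref{thm:growth} is not claimed to be polynomial in $d$ or $G$.
Third, the lower bounds use general twists, without imposing the plug-in form.
We do not determine the optimal dependence on $\rho$, the optimal total variation error, or the best exponent $\gamma$ when $\nu=1$.
Finally, the proofs need conditionally independent ancestors, so they do not cover systematic resampling.

\appendix
\section{Proofs}

Appendix~\ref{app:variance} gives a variance inequality used in both upper bounds.
Appendices~\ref{app:bounded}--\ref{app:lower} then prove the results in the order in which they were stated.

\subsection{Variance between resampling events}\label{app:variance}

Let $\cF_n$ be generated by the run up to the weighting at step $n$, before any resampling at that step, and let $\cF_{-1}$ be trivial.
Write $\EE_n=\EE[\,\cdot\mid\cF_n]$, and let $\mathbf X_n^k$ be the ancestral path of particle $k$.
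For a $\Pi$-integrable path function $F$, define
\[
Y_n^k(F)=w_n^k\,u_n(X_n^k)\,\Pi_nF(\mathbf X_n^k),\qquad
A_n(F)=\sum_kY_n^k(F),\qquad S_n(F)=\sum_kY_n^k(F)^2.
\]
Put $A_{-1}(F)=\Pi F$ and $A_n=A_n(1)>0$.
Since $u_N$ is constant, $\hat\pi\varphi=A_N(\varphi)/A_N$.
The martingale property in the next lemma is the usual unbiasedness of SMC~\cite{delmoral,wlh}.

\begin{lemma}\label{lem:variance}
The process $(A_n(F))_{-1\le n\le N}$ is a martingale.
For $-1\le i<N$ and every stopping time $\sigma$ with $i<\sigma\le N$,
\[
\EE_i\big[(A_\sigma(F)-A_i(F))^2\big]\le\EE_i\Big[S_\sigma(F)+\sum_{n\in\cR,\ i<n<\sigma}S_n(F)\Big].
\]
\end{lemma}

\begin{proof}
The definition of $\omega_n$ gives
\[
\int q_n(x_{n-1},x_n)\,\omega_n(x_{n-1},x_n)\,u_n(x_n)\,\Pi_nF(x_{0:n})\,dx_n=u_{n-1}(x_{n-1})\,\Pi_{n-1}F(x_{0:n-1}).
\]
If $n\ge1$ and $n-1\notin\cR$, it follows that $\EE_{n-1}Y_n^k(F)=Y_{n-1}^k(F)$ for each $k$.
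If $n-1\in\cR$, the same equality holds after summing over $k$, by the formula for the mean offspring numbers.
Also $\EE A_0(F)=\Pi F$.
This proves the martingale property.

Write $S_n=S_n(F)$, $S_{-1}=0$ and $D_n=\EE_{n-1}[(A_n(F)-A_{n-1}(F))^2]$.
Given $\cF_{n-1}$, the variables $Y_n^k(F)$ are independent.
Hence, in $[0,\infty]$,
\begin{equation}\label{eq:onestep}
\EE_{n-1}S_n=D_n+\sum_k\big(\EE_{n-1}Y_n^k(F)\big)^2\ge D_n+\one_{\{n-1\notin\cR\}}S_{n-1}.
\end{equation}
On $\{n\le\sigma\}$, let $U_n=\EE_n[S_\sigma+\sum_{j\in\cR,\,n\le j<\sigma}S_j]$.
Then $U_n=S_n$ on $\{\sigma=n\}$, and $U_n=\one_{\{n\in\cR\}}S_n+\EE_nU_{n+1}$ on $\{\sigma>n\}$.
Backward induction with~\eqref{eq:onestep} yields $U_n\ge S_n+\EE_n\sum_{n<j\le\sigma}D_j$.
A last use of~\eqref{eq:onestep} gives $\EE_iU_{i+1}\ge\EE_i\sum_{i<j\le\sigma}D_j$.
Orthogonality of martingale increments completes the proof.
\end{proof}

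\subsection{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

The new estimate is in Step~1.
Steps~2 and~3 use a self-bounding argument and a ratio identity familiar from non-asymptotic SMC theory; see, for example,~\cite{schweizer}.

Multiplying $H_n$ by a constant multiplies the weights at step $n$ by that constant and divides $u_n$ by it.
The sampler and the quantities $Y_n^k$, $R_n$ and $\lambda_n$ do not change.
In this proof we scale all the twists, including $H_0$, so that $\inf u_n=1$.
Then $u_n\le R_n$ and $Z_n\le A_n$.
Moreover $u_{n-1}=\int q_n\omega_nu_n\ge m_n$, so $\underline m_n:=\inf m_n\le1$.
All weights are square integrable, because $\sup v_n=\underline m_n^2(1+\lambda_n)<\infty$.

\paragraph{Step 1: bound the squared weights at resampling events.}
Let $V_n=T_n-Z_n^2/K\ge0$.
Write $\bar T_n$ and $\bar V_n$ for the values after the resampling decision at step $n$.
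The ESS rule gives
\[
\bar T_n\le\frac{Z_n^2}{\rho K},\qquad
\bar V_n=\one_{\{n\notin\cR\}}V_n\le\frac{(1-\rho)Z_n^2}{\rho K},\qquad
T_n\le\frac{V_n}{1-\rho}\quad\text{if }n\in\cR.
\]
We have $\EE_{n-1}T_n\le\underline m_n^2(1+\lambda_n)\bar T_{n-1}$, while Jensen's inequality gives $\EE_{n-1}Z_n^2\ge\underline m_n^2Z_{n-1}^2$.
Therefore
\begin{equation}\label{eq:drift}
\EE_{n-1}V_n\le\underline m_n^2\big(\bar V_{n-1}+\lambda_n\bar T_{n-1}\big)\le\bar V_{n-1}+\frac{\lambda_n}{\rho K}A_{n-1}^2.
\end{equation}
Fix $I=\{i+1,\dots,j\}$ with $i\ge0$.
Sum~\eqref{eq:drift} over $n\in I$, and use $\EE_iA_n^2\le\EE_iA_j^2$ for $i\le n\le j$.
This gives
\[
\EE_i\Big[V_j+\sum_{n\in\cR,\ i<n<j}V_n\Big]\le\frac{1-\rho+\sum_{n\in I}\lambda_n}{\rho K}\,\EE_iA_j^2.
\]
Since $T_j\le V_j+A_j^2/K$, we conclude that
\begin{equation}\label{eq:Tsum}
\EE_i\Big[T_j+\sum_{n\in\cR,\ i<n<j}T_n\Big]\le\frac{c_I}K\,\EE_iA_j^2.
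\end{equation}
If $i=-1$, the summation starts from $V_0=0$, and~\eqref{eq:Tsum} holds without the term $1/\rho$ in $c_I$.
In particular, it holds with $c_{\{0\}}=1$.
If $I=\{j\}$ with $j\ge1$, then $\EE_iT_j\le(1+\lambda_j)Z_i^2/(\rho K)$.
This gives~\eqref{eq:Tsum} with $c_I=(1+\lambda_j)/\rho$, also when $\rho=1$.

\paragraph{Step 2: bound the relative variance over a block.}
Let $z=c_IR_I^2/K$.
Suppose $z<1$, and put $z'=z/(1-z)$.
If $|\Pi_nF|\le s$ for all $n\in I$, then $S_n(F)\le s^2R_I^2T_n$.
Lemma~\ref{lem:variance} and~\eqref{eq:Tsum} give $\EE_i[(A_j(F)-A_i(F))^2]\le s^2z\,\EE_iA_j^2$.
The case $F=1$ shows that $\EE_iA_j^2\le A_i^2/(1-z)$.
Hence
\begin{equation}\label{eq:relvar}
\EE_i\big[(A_j(F)-A_i(F))^2\big]\le s^2z'A_i^2.
\end{equation}

\paragraph{Step 3: normalize and combine the blocks.}
Fix $\varphi$ with $\osc(\varphi)\le1$, and let $\theta_n=A_n(\varphi)/A_n$.
Then $\theta_{-1}=\pi\varphi$ and $\theta_N=\hat\pi\varphi$.
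For $n\le j$, both $\theta_n$ and the values of $\Pi_n\varphi$ are averages of $\Pi_j\varphi$.
They therefore lie in one interval of length at most $\varrho_j$.

Put $\cE=\theta_j-\theta_i$ and $B=A_j/A_i$.
The product $B\cE=A_j(\varphi-\theta_i)/A_i$ has conditional mean zero.
Conditionally on $\cF_i$, we apply~\eqref{eq:relvar} to $\varphi-\theta_i$ and to $1$, and obtain $\EE_i[(B\cE)^2]\le\varrho_j^2z'$ and $\EE_i[(B-1)^2]\le z'$.
Since $\cE=B\cE-(B-1)\cE$ and $|\cE|\le\varrho_j$,
\begin{equation}\label{eq:ratio}
\EE_i\cE^2\le4\varrho_j^2z',\qquad|\EE_i\cE|=|\EE_i[(B-1)\cE]|\le2\varrho_jz'.
\end{equation}
For the single block $\{0,\dots,N\}$, we may take $c_I=1+\Lambda/(\rho(1-\rho))$.
Now $4z'\le5z$ for $z\le1/5$, and $2z'\le3z$ for $z\le1/3$.
For larger $z$ the claimed bounds exceed one.
This proves~\eqref{eq:main}.

For a general block, $|\theta_i-\pi\varphi|\le\varrho_j$ and~\eqref{eq:ratio} give, when $z\le1/9$,
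\[
\EE_i(\theta_j-\pi\varphi)^2\le(\theta_i-\pi\varphi)^2+8\varrho_j^2z'\le(\theta_i-\pi\varphi)^2+9\varrho_j^2z.
\]
When $z>1/9$, the outer inequality still holds, since its left side is at most $\varrho_j^2$.
Taking expectations and summing over the blocks proves~\eqref{eq:blocks}.\qed

\subsection{Proof of Proposition~\ref{prop:spread}}\label{app:spread}

Fix the state $x$ at step $n-1$.
Put $\iota=\varepsilon/a_n$ and $\mu=w_g\sqrt{a_n}\,\nabla f_{n-1}(x)$.
The noise $\zeta$ in~\eqref{eq:prior} has law $\cN(0,I)$ under the prior and $\cN(\mu,(1+\iota)I)$ under the proposal.
The density ratio $D=M_n/q_n$ thus satisfies
\begin{equation}\label{eq:logD}
\log D(\zeta)=\frac d2\log(1+\iota)-\frac{\iota|\zeta|^2}{2(1+\iota)}+\frac{|\mu|^2-2\mu\cdot\zeta}{2(1+\iota)}.
\end{equation}
Let $\phi(\zeta)$ be the value of $f_n$ at the next state.
This function is $G\sqrt{a_n}$-Lipschitz, and $v_n(x)/m_n(x)^2=\EE[De^{2\phi}]/(\EE e^\phi)^2$ for standard Gaussian $\zeta$.
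With $\varsigma^2=(1+\iota)/(1+2\iota)$, completing the square gives
\[
\EE[De^{2\phi}]=\Big(1+\frac{\iota^2}{1+2\iota}\Big)^{d/2}e^{|\mu|^2/(1+2\iota)}\ \EE\exp\Big\{2\phi\Big(\varsigma\zeta-\frac{\mu}{1+2\iota}\Big)\Big\}.
\]
Gaussian concentration states that $\log\EE e^{F(\zeta)}\le\EE F(\zeta)+s^2/2$ for $s$-Lipschitz $F$~\cite[Theorem~5.5]{blm}.
We use it in the numerator, and use $\log\EE e^\phi\ge\EE\phi$ in the denominator.
Since $0\le1-\varsigma\le\iota$ and $|\mu|\le w_gG\sqrt{a_n}$,
\begin{align*}
\log\frac{v_n(x)}{m_n(x)^2}
&\le\frac{d\iota^2}2+|\mu|^2+2G^2a_n+2G\sqrt{a_n}\,\big(\iota\sqrt d+|\mu|\big)\\
&\le\frac32d\iota^2+(w_g^2+2w_g+3)G^2a_n.
\end{align*}
Finally, $1+\lambda_n\le(\sup m_n/\inf m_n)^2\sup(v_n/m_n^2)$.\qed

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

We may assume that the right side is finite.
Step~1 uses the extended target of particle MCMC~\cite{adh}.
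Steps~3 and~4 split a martingale into an $L_2$ part and an $L_1$ part, in the manner of Gundy~\cite{gundy}.

\paragraph{Step 1: select a posterior trajectory.}
Define a probability $\tilde\PP$ on pairs consisting of a run and an index by
\[
\tilde\EE\,\Phi=\EE\sum_kY_N^k(1)\,\Phi(\text{run},k).
\]
Let $X^*$ be the ancestral path of the selected terminal particle.
For an $\cF_n$-measurable $U\ge0$ and a path function $F\ge0$, Lemma~\ref{lem:variance} and monotone convergence give
\begin{equation}\label{eq:spine}
\tilde\EE[UF(X^*)]=\EE[UA_N(F)]=\EE[UA_n(F)].
\end{equation}
Thus $X^*$ has law $\Pi$, and $\tilde\EE[F(X^*)\mid\cF_n]=A_n(F)/A_n$.
In particular, if $F$ depends only on $x_{0:n}$, then
\begin{equation}\label{eq:spine2}
\tilde\EE\Big[\frac{F(X^*)}{u_n(X_n^*)}\,\Big|\,\cF_n\Big]=\frac1{A_n}\sum_kw_n^kF(\mathbf X_n^k).
\end{equation}

\paragraph{Step 2: count resampling events along this trajectory.}
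Let $n\in\cR$, and let $m$ be the previous element of $\cR\cup\{0\}$.
Write $z_k$ for the value of $\ell_n-\ell_m$ along $\mathbf X_n^k$.
Then $w_n^k=Z_me^{z_k}/K$.
With $W_k=w_n^k/Z_n$, the resampling condition reads
\[
\Big(\sum_kW_ke^{z_k}\Big)\Big(\sum_kW_ke^{-z_k}\Big)=\frac{KT_n}{Z_n^2}>\frac1\rho.
\]
The arithmetic--geometric mean inequality gives $\sum_kW_k\cosh z_k>\rho^{-1/2}$.
By the definition of $\psi$, we obtain the linear inequality
\begin{equation}\label{eq:linear}
Z_n\le\sum_kw_n^k\,\psi(z_k).
\end{equation}

Set $\xi_0=1$, and set $\xi_n=0$ for $n\ge1$ outside $\cR$.
For $n\in\cR$, with $m$ as above, set
\[
\xi_n=\frac1{u_n(X_n^*)}\times
\begin{cases}
\psi\big(\ell_n(X^*)-\ell_m(X^*)\big)&\text{if $m$ and $n$ lie in the same interval of $\cI$,}\\
1&\text{otherwise.}
\end{cases}
\]
The second case occurs at most once in each interval, so $\sum_n\xi_n\le\cV(X^*)$.
The event $\{n\in\cR\}$ and the index $m$ are $\cF_n$-measurable.
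Hence~\eqref{eq:spine2} and~\eqref{eq:linear} yield
\[
\cY:=1+\sum_{n\in\cR}\frac{Z_n}{A_n}\le\sum_n\tilde\EE[\xi_n\mid\cF_n].
\]
The dual form of Doob's maximal inequality~\cite{garsia} states that $\|\sum_n\tilde\EE[\xi_n\mid\cF_n]\|_r\le r\|\sum_n\xi_n\|_r$ for $1\le r<\infty$ and any nonnegative $\xi_n$, adapted or not.
Put $\Xi_\kappa=\Xi\one_{\{\Xi\le\kappa\}}$ and $\delta_0=\Pi(\Xi>\kappa)$.
H\"older's inequality now gives
\begin{equation}\label{eq:delta1}
\delta_1:=\frac1K\tilde\EE[\Xi_\kappa(X^*)\,\cY]\le\frac rK\|\Xi_\kappa\|_{L_{r'}(\Pi)}\|\cV\|_{L_r(\Pi)}.
\end{equation}

\paragraph{Step 3: bound a stopped and truncated martingale.}
Let $\sigma$ be the first $n\in\cR$ with $A_n>2$, or $N$ if there is none.
For $|F|\le1$, put $F_\kappa=F\one_{\{\Xi\le\kappa\}}$ and $U_F=A_\sigma(F_\kappa)-\Pi F_\kappa$.

Let $m\in\cR\cup\{0\}$, and let $n$ be the next element of $\cR\cup\{N\}$.
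Since $e^{\ell_n-\ell_m}u_n$ depends only on $x_{0:n}$ and is at most $\Xi$,
\[
e^{\ell_n-\ell_m}u_n\,(\Pi_nF_\kappa)^2\le e^{\ell_n-\ell_m}u_n\,\Pi_n\one_{\{\Xi\le\kappa\}}\le\Pi_n\Xi_\kappa.
\]
It follows that $S_n(F_\kappa)\le Z_mA_n(\Xi_\kappa)/K$.
We apply Lemma~\ref{lem:variance}, then optional stopping to $A(\Xi_\kappa)$, and then~\eqref{eq:spine}.
With sums over those $m\in\cR\cup\{0\}$ for which $m<\sigma$, this gives
\begin{equation}\label{eq:U}
\EE U_F^2\le\frac1K\,\EE\sum_mZ_mA_m(\Xi_\kappa)=\frac1K\,\tilde\EE\Big[\Xi_\kappa(X^*)\sum_mZ_m\Big]\le2\delta_1.
\end{equation}
The last step uses $Z_0=1$, and $A_m\le2$ for $m\in\cR$ with $m<\sigma$.

\paragraph{Step 4: bound the remainder and normalize.}
Write $A_\sigma(F)-\Pi F=U_F+J_F$.
Optional stopping gives $\EE|J_F|\le2\delta_0$.
On $\{\sigma<N\}$, the number $y=A_\sigma-1=U_1+J_1$ exceeds one.
Then $2y\le U_1^2+1+2|J_1|$, so $y\le U_1^2+2|J_1|$; also $A_\sigma\le2y$.
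Consequently
\[
\EE|A_N(F)-A_\sigma(F)|\le2\,\EE[A_\sigma\one_{\{\sigma<N\}}]\le8\delta_1+16\delta_0.
\]
Thus $A_N(F)-\Pi F=U_F+D_F$, where $\EE|D_F|\le8\delta_1+18\delta_0$.

Now let $\osc(\varphi)\le1$, $F=\varphi-\pi\varphi$ and $\cE=\hat\pi\varphi-\pi\varphi$.
We have $\cE=A_N(F)-(A_N-1)\cE$ and $|\cE|\le1$.
Hence $|\cE|\le|U_F|+|U_1|+\min\{1,|D_F|+|D_1|\}$, and~\eqref{eq:U} gives
\[
\EE\cE^2\le16\delta_1+4(8\delta_1+18\delta_0)\le72(\delta_0+\delta_1).
\]
Since $\EE A_N(F)=0$, we also have $|\EE\cE|\le\|U_1\|_2\|\cE\|_2+\EE|D_1|\le30(\delta_0+\delta_1)$.
Inequality~\eqref{eq:delta1} finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:growth}}\label{app:growth}

We use Kolmogorov's chaining argument in the following form.

\begin{lemma}[Chaining on a grid]\label{lem:chain}
Let $0=s_0<\dots<s_N\le1$, $\eta\in(0,1]$ and $p\ge4/\eta$.
If $\|U_n-U_m\|_p\le D(s_n-s_m)^\eta$ for all $m<n$, then
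$\big\|\max_{m<n}|U_n-U_m|/(s_n-s_m)^{\eta/2}\big\|_p\le C_\eta D$.
\end{lemma}

\begin{proof}
Interpolate linearly and extend by a constant to $[0,1]$.
Then $\|U(s)-U(s')\|_p\le3D|s-s'|^\eta$.
By dyadic expansion, the $\eta/2$-H\"older seminorm of $U$ is at most a constant depending on $\eta$ times
\[
\sum_{k\ge0}2^{k\eta/2}\max_{0\le l<2^k}\big|U((l+1)2^{-k})-U(l2^{-k})\big|.
\]
The $k$th term has $L_p$ norm at most $3D\,2^{k(1/p-\eta/2)}\le3D\,2^{-k\eta/4}$.
\end{proof}

We also use two consequences of the exponential series.
Suppose that $\|W\|_p\le Dp^s$ for all $p\ge1$.
If $s<1$, every exponential moment of $|W|$ is bounded in terms of its order, $D$ and $s$.
If $s=1$, then $\EE e^{|W|/(2eD)}\le2$.

\paragraph{Step 1: bound the modulus of continuity of the log-weight.}
In this step, norms are taken under $P$, and constants depend only on $(C_0,\eta,d,w_g)$.
Let $\bar X=1+\max_n|X_n|$.
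The discrete Gr\"onwall inequality, Doob's inequality and (i) give, for $p\ge2$,
\[
\|\bar X\|_p\le C\sqrt p,\qquad\|X_n-X_m\|_p\le C\sqrt p\,(t_n-t_m)^{1/2}.
\]
Put $\iota_j=\varepsilon/a_j$ and $\mu_j=w_g\sqrt{a_j}\,\nabla f_{j-1}(X_{j-1})$.
By~\eqref{eq:logD}, $\ell_n=\ell_n'+\ell_n''$, where
\[
\ell_n'=f_n(X_n)+\sum_{j\le n}\frac{|\mu_j|^2-2\mu_j\cdot\zeta_j}{2(1+\iota_j)},\qquad
\ell_n''=\sum_{j\le n}\Big(\frac d2\log(1+\iota_j)-\frac{\iota_j|\zeta_j|^2}{2(1+\iota_j)}\Big).
\]
Condition (ii) gives
\begin{align*}
|f_n(X_n)-f_m(X_m)|&\le G\bar X^\nu|X_n-X_m|+G\bar X^{1+\nu}(t_n-t_m)^\eta,\\
\sum_{m<j\le n}|\mu_j|^2&\le CG^2\bar X^{2\nu}(t_n-t_m).
\end{align*}
The sum $\sum_{m<j\le n}\mu_j\cdot\zeta_j/(1+\iota_j)$ is a Brownian integral of a predictable step process.
For a continuous martingale started at zero and $p\ge2$, the $L_p$ norm is at most $2\sqrt p$ times the $L_p$ norm of the square root of its quadratic variation~\cite{carlen}.
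Combining these estimates, we get
\[
\|\ell_n'-\ell_m'\|_p\le C(G+G^2)\,p^{(1+\nu)/2}(t_n-t_m)^\eta.
\]

Introduce the clock $s_n=\frac12(t_n+c_*^{-1}d\sum_{j\le n}\iota_j^2)$.
By (iii), $s_N\le1$.
Also $t_n-t_m\le2(s_n-s_m)$.
The mean of $\ell_n''-\ell_m''$ is nonnegative, and both its mean and its variance are at most $\frac d2\sum_{m<j\le n}\iota_j^2\le c_*(s_n-s_m)$.
Its centered part is a Gaussian chaos of degree two, for which $\|\cdot\|_p\le(p-1)\|\cdot\|_2$~\cite[Theorem~5.10]{janson}.
So $\|\ell_n''-\ell_m''\|_p\le p\sqrt{c_*}\,(s_n-s_m)^{1/2}$.

Apply Lemma~\ref{lem:chain} to $\ell'$ with exponent $\eta$, and to $\ell''$ with exponent $1/2$.
We obtain random variables $\Gamma',\Gamma''\ge0$ such that, with $\Gamma=\Gamma'+\Gamma''$ and for all $p\ge1$,
\begin{equation}\label{eq:holder}
|\ell_n-\ell_m|\le\Gamma\,|s_n-s_m|^{\eta/2},\qquad
\|\Gamma'\|_p\le C(G+G^2)p^{(1+\nu)/2},\qquad\|\Gamma''\|_p\le C'\sqrt{c_*}\,p.
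\end{equation}
The constant $C'$ is universal.
We fix $c_*$ small enough that $\EE_Pe^{16\Gamma''}\le2$.
Finally, since $f_0=0$, condition (ii) gives $\max_n|f_n(X_n)|\le Q:=G\bar X^{1+\nu}$, and $\|Q\|_p\le CGp^{(1+\nu)/2}$.

\paragraph{Step 2: bound the large movements.}
From now on, constants may depend on all the parameters listed in the theorem.
Since $\psi$ vanishes near zero, $\psi(z)\le C|z|^{2/\eta}e^{|z|}$.
If $n_0<\dots<n_j$ and $s_{n_j}-s_{n_0}\le\tau\le1$, then~\eqref{eq:holder} yields
\begin{equation}\label{eq:moves}
\sum_{i=1}^j\psi(\ell_{n_i}-\ell_{n_{i-1}})\le C\,\Gamma^{2/\eta}e^{\tau^{\eta/2}\Gamma}\sum_{i=1}^j(s_{n_i}-s_{n_{i-1}})\le C\,\Gamma^{2/\eta}e^{\tau^{\eta/2}\Gamma}.
\end{equation}
We may take $L=H_N$.
Jensen's inequality then gives $\EE_PL\ge e^{-\EE_PQ}\ge1/C$.

\paragraph{Step 3: treat $\nu<1$, and $\nu=1$ with small $G$.}
In these cases, $\EE_Pe^{16Q}$ and $\EE_Pe^{16\Gamma'}$ are at most $C$.
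Thus $\EE_PL\le C$, and $h_N$ and $1/h_N$ are bounded in $L_{16}(P)$.
We have $h_n=\EE_P[h_N\mid X_{0:n}]$, and hence $1/h_n\le\EE_P[1/h_N\mid X_{0:n}]$.
By the Doob and Cauchy--Schwarz inequalities, $U=\max_n\max\{u_n(X_n),1/u_n(X_n)\}$ is bounded in $L_8(P)$.

Take the partition with a single interval.
By~\eqref{eq:holder} and~\eqref{eq:moves}, both $\Xi$ and $\cV$ are at most $CUe^{2\Gamma}$.
H\"older's inequality with four equal exponents gives
\[
\EE_\Pi[U^2e^{4\Gamma}]=\EE_P\big[h_N\cdot U^2\cdot e^{4\Gamma'}\cdot e^{4\Gamma''}\big]\le C.
\]
Theorem~\ref{thm:path} with $r=2$ and $\kappa=\infty$ gives the bound $C/K$.

\paragraph{Step 4: treat $\nu=1$ with arbitrary $G$.}
Now $H_n\le C$ and $h_n\le C$, so $\Pi\le CP$.
By Step~1, there is $c\in(0,1)$ with $\EE_Pe^{c(Q+\Gamma)}\le2$.
Since $\Xi\le Ce^{Q+\Gamma}$, we have $\Pi(\Xi>\kappa)\le C\kappa^{-c}$.

Under $\Pi$, the process $1/h_n(X_n)$ is a martingale, and $\EE_\Pi h_N^{-1-c}=\EE_Ph_N^{-c}\le C$.
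Doob's inequality therefore bounds $\max_n1/u_n(X_n)$ in $L_{1+c}(\Pi)$.
Choose $\tau$ with $(1+1/c)\tau^{\eta/2}=c/2$, and partition the indices by the value of $\lfloor s_n/\tau\rfloor$.
There are at most $1+1/\tau$ intervals, and the right side of~\eqref{eq:moves} is bounded in $L_{1+1/c}(\Pi)$.
H\"older's inequality gives $\EE_\Pi\cV\le C$.
Theorem~\ref{thm:path} with $r=1$ now bounds both errors by $C(\kappa^{-c}+\kappa/K)$.
Taking $\kappa=K^{1/(1+c)}$ proves the claim with $\gamma=c/(1+c)$.\qed

\subsection{Proof of Corollary~\ref{cor:rough}}\label{app:rough}

Divide $H_n$ by $\prod_{j\le n}\sup m_j$.
Then $H_n(X_n)$ is a $P$-supermartingale with values in $[1/C_1,C_1]$, where $C_1=C_0e^{C_0}$, and $\ell_n=\log H_n(X_n)$.
The quantities $\Xi$, $h_N$, $1/u_n$ and $\psi(\ell_n-\ell_m)$ are all bounded in terms of $C_0$ and $\rho$.

Cover $[-\log C_1,\log C_1]$ by finitely many adjacent intervals of length $z_\rho/2$.
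Whenever $\psi(\ell_n-\ell_m)>0$, the path $\ell$ crosses one of these intervals completely between steps $m$ and $n$.
For each interval, Doob's upcrossing inequality for $H_n(X_n)$ bounds the expected number of upcrossings by a constant.
The number of downcrossings exceeds the number of upcrossings by at most one.
So $\EE_\Pi\cV\le C\,\EE_P\cV\le C'$ for the partition with a single block.
Apply Theorem~\ref{thm:path} with $r=1$ and $\kappa=\infty$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Steps 1--3 prove part (a).
The model has a rare jump, which the twist initially undervalues by a factor of about $R_*$.
Step~4 proves part (b).

\paragraph{Step 1: construct the model.}
Use a uniform grid and a constant $g$, and rescale space so that $a_n=1$.
First let $\varepsilon=0$.
Put
\[
\lambda=\frac{\Lambda_*}N\le1,\qquad K'=\max\{K,R_*^2\Lambda_*\},\qquad p=\frac1{4NK'},\qquad B=2\sqrt{K'\Lambda_*}\ge12.
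\]
Then $B^2p=\lambda$ and $BNp=\frac12\sqrt{\Lambda_*/K'}\le1/(2R_*)$.
Choose a smooth $\chi:\RR\to[0,1]$ with bounded derivative such that $\PP(\chi(\zeta)>0)\le p$ and $\PP(\chi(\zeta)=1)\ge p/2$ for $\zeta\sim\cN(0,1)$.
Let $J(z)=z+\lambda z\one_{\{B\le z\le BR_*\}}$, and let $D\ge4N$ be a large number, chosen last.

We define the twists inductively from $H_0=1$, each with values in a compact subset of $(1/2,\infty)$.
Given $H_{n-1}$, choose a smooth $1$-Lipschitz function $\Phi_n$ on $\RR$ that takes values in such a subset and is the identity on the range of $J\circ H_{n-1}$.
Set $H_n(x,x')=B\chi(x)+\Phi_n(x'/D)$ and $L=H_N$.
Start from $X_0=0$, and choose the measurable drift for which
\[
X_n=\big(\zeta_n,\ D\,J(H_{n-1}(X_{n-1}))+\zeta_n'\big),
\]
where $\zeta_n$ and $\zeta_n'$ are independent standard Gaussians.
Then $U_n=H_n(X_n)$ satisfies
\begin{equation}\label{eq:rec}
U_n=J(U_{n-1})+B\chi(\zeta_n)+r_n,\qquad|r_n|\le|\zeta_n'|/D.
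\end{equation}

\paragraph{Step 2: bound the spread and the mismatch.}
Here $\omega_n=U_n/U_{n-1}$ and $U_{n-1}>1/2$.
By~\eqref{eq:rec}, uniformly in the state, $m_n\ge1-2/D$ and
\[
v_n\le\EE\big(1+\lambda+2B\chi(\zeta_n)+2|\zeta_n'|/D\big)^2\le1+15\lambda+O(1/D).
\]
So $\lambda_n<16\lambda$ for large $D$.

Start the prior from any state at step $n$, and let $\Sigma=U_n+\sum_{j>n}(B\chi(\zeta_j)+|r_j|)$.
Call a step $j>n$ active if $B\le U_{j-1}\le BR_*$.
If no step is active, then $U_N\le\Sigma$.
Otherwise, the first active step shows that $B\le\Sigma$, and the last one shows that $U_N\le2BR_*+\Sigma$.
In both cases,
\[
U_n-\sum_{j>n}|r_j|\le U_N\le(1+2R_*)\Sigma.
\]
Since $BNp\le1/4$ and $N/D\le1/4$, the ratio $\EE_P[L\mid X_n]/H_n$ lies in $[1/2,\,2(1+2R_*)]$.
Hence $R\le4(1+2R_*)\le10R_*$.

\paragraph{Step 3: show that the particles miss posterior mass.}
Let $\varphi=\one_{\{L\ge2\}}$.
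Consider the prior event that $|\zeta_i'|\le D/(4N)$ for all $i$, and that $\chi(\zeta_j)=1$ for some $j\le\lceil N/2\rceil$.
For large $D$, its probability is at least $Np/16$.
On this event, $U_i\ge B+3/4$ for all $i\ge j$.
If some $U_i$ exceeds $BR_*$, then $U_N\ge BR_*-1/4$.
Otherwise every step after $j$ is active, and
\[
U_N\ge(1+\lambda)^{N-j}(U_j-1/4)\ge2^{\lambda N/3}B\ge BR_*.
\]
Thus $L\ge BR_*/2$ on the event, and
\[
\EE_P[L\varphi]\ge\frac{BR_*Np}{32}=\frac{R_*}{64}\sqrt{\frac{\Lambda_*}{K'}}=:y,\qquad y\le1.
\]
Since $\EE_P[L(1-\varphi)]\le2$, we obtain $\pi\varphi\ge y/3$.

The sampler uses $NK$ independent noise vectors, whatever its resampling decisions.
We have $NKp\le1/4$.
For large $D$, with probability greater than $1/2$, all these vectors satisfy $\chi(\zeta)=0$ and $|\zeta'|\le D/(4N)$.
Then $U_n\le5/4$ along every ancestral path, so $\hat\pi\varphi=0$.
Hence $\MSE\ge y^2/18$, which is the claimed bound.

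A positive $\varepsilon$ leaves $m_n$, $R$ and $\pi$ unchanged.
Since $w_g=0$, the ratio $M_n/q_n$ depends only on the noise, and it tends to one in $L_1$ of the prior noise as $\varepsilon\to0$.
The twists are bounded above and below, so $v_n$ converges uniformly.
The law of the proposal noise converges in total variation.
The strict inequalities for $\lambda_n$ and for the last probability therefore persist for small $\varepsilon$.

\paragraph{Step 4: construct a slow example with quadratic twists.}
Take $d=1$, $N=2$, $b=0$, $a_1=a_2=1$ and $w_g=\varepsilon=0$.
For $s>2$, let
\[
q_0=\cN(0,s-2),\qquad H_1(x)=e^{-x^2/2},\qquad L(x)=H_2(x)=e^{-x^2/(2s)}.
\]
Assumption~\ref{ass:growth} holds with $\nu=1$, and $\pi=\cN(0,s/2)$.
As $K\to\infty$, the ratio $Z_1^2/(KT_1)$ tends to $\sqrt{2s-1}/s$.
Choose $s>8/\gamma$ so large that this limit is below $\rho$.
The event $E=\{1\in\cR,\ Z_1\ge\EE Z_1/2\}$ then has probability tending to one.

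Tilting the prior law of $X_1$ by $H_1$ gives $\cN(0,1-1/s)$.
For $z=2\sqrt{\log(8K)}$, the mean offspring formula therefore gives
\[
\EE\big[\one_E\,\#\{k:X_2^k>z\}\big]\le2K\,\PP\big(\cN(0,2-1/s)>z\big)\le2Ke^{-z^2/4}=\tfrac14.
\]
For large $K$, no terminal particle exceeds $z$ with probability at least $1/2$.
Hence $\MSE\ge\frac12\pi((z,\infty))^2=K^{-8/s+o(1)}$, and $K^\gamma\,\MSE\to\infty$.\qed

\end{document}
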